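# On the Loss of One-Side Conferencing in the Alternative Relaying Diamond Channel with Many Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a Gaussian diamond channel in which two groups of $N_1$ and $N_2$ half-duplex relays listen and transmit alternately, on a schedule fixed in advance and under per-state power constraints. The relays are joined by out-of-band conferencing links. We ask how much capacity is lost under one-side conferencing, where each pair of relays may use only one of its two links. The worst-case loss over all gains and link rates is shown to lie between $\log(N_1N_2)-23$ and $\log(N_1N_2)$ bits, and to vanish only for two relays. The lower bound holds for all coding schemes and is attained with symmetric link rates at very high signal-to-noise ratios (SNRs). For unlimited-rate links, the loss is at most 28 bits if the conferencing graph is symmetric and connected. For a family of asymmetric graphs, however, the one-side capacity decays polynomially in the number of relays while the two-side capacity stays at one bit.

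## I. Introduction

Relays that share a wired connection can cooperate without using wireless resources. Such conferencing was studied for the two-relay diamond channel in [1], [2] and for large relay networks in [3]. Capacity bounds for two and three conferencing relays with a noiseless first hop were given in [4].

For alternative relaying with two relays, Huang and Cui [1] found that one of the two conferencing links can be switched off without reducing the decode-and-forward (DF) rate. The reason is that opposite flows of independent messages cancel. Chern, Farnia, and Özgür [5] proved a related result for general full-duplex Gaussian networks: some acyclic subnetwork retains the capacity within $3.3M$ bits, where $M$ is the total number of antennas. For the $N$-relay diamond channel without conferencing, Chern and Özgür [6] showed that partial DF comes within $2\log N$ bits of capacity.

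When several relays listen or transmit together, conferencing also enables coherent combining and beamforming, and the messages that serve these purposes do not cancel. We therefore ask what the one-side rule of [1] costs, in capacity, when each of the two relays becomes a group. For the model of Section II, the results are as follows.

1. The worst-case loss is $\log(N_1N_2)$ within an additive constant. The upper bound combines the ideas of [1] and [6]. The main contribution is the matching lower bound, which uses symmetric link rates and very high SNRs. We know of no earlier lower bound for this channel that grows with the number of relays.
2. With unlimited-rate symmetric links forming a connected graph, the loss is at most 28 bits for any number of relays.
3. With unlimited-rate asymmetric links, two-side conferencing can multiply the capacity by $N^{0.15}$, where $N=N_1+N_2$.

Section II describes the model. Sections III and IV prove the two bounds on the loss, Section V treats unlimited links, and Section VI evaluates the smallest lossy channel. Section VII concludes the paper.

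*Notation*: Logarithms are to base 2, and $\mathcal C(x)=\log(1+x)$. For a set $S$ of relays, $S^c$ is its complement and $\gamma(S)=\sum_{i\in S}\gamma_i$. The sum $\tilde\gamma(S)$ is defined likewise.

## II. System Model

The relays form two nonempty groups $G_1,G_2$ of sizes $N_1,N_2$. In state $s\in\{1,2\}$, group $G_s$ listens and group $G_{3-s}$ transmits. After the known phases are removed, the relays and the destination receive
$$y_i=\sqrt{\gamma_i}\,x+n_i\quad(i\in G_s),\qquad z=\sum_{i\in G_{3-s}}\sqrt{\tilde\gamma_i}\,t_i+\tilde n .$$
Here $\gamma_i,\tilde\gamma_i\ge0$, and the noises are i.i.d. $\mathcal{CN}(0,1)$. There are no other wireless links.

A code of length $n$ fixes its schedule in advance and spends a fraction $\lambda_s$ of the time in state $s$. Each node uses energy at most $\lambda_sn$ in state $s$. Relay $i$ may send relay $j$ a total of $nC_{ij}$ noiseless bits, in any number of causal rounds and in either state. Coding is otherwise arbitrary. For $N_1=N_2=1$, this is the channel of [1] with fully utilized conferencing links (strategy II there).

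Let $C_{\rm two}$ be the capacity. An *orientation* deletes at least one of the links $i\to j$ and $j\to i$ for every pair of relays. It may depend on the channel and may contain directed cycles. Let $C_{\rm one}$ be the largest capacity of an orientation, and define
$$\Delta(N_1,N_2)=\sup\,(C_{\rm two}-C_{\rm one}),$$
where the supremum is over all SNRs and link rates.

All schemes below are pipelined over many blocks, so their delay costs no rate.

## III. Upper Bound on the Loss

### A. Capacity Upper Bound

Let $S$ be the set of relays on the source side of a cut, and let $c(S)=\sum_{i\in S,\,j\notin S}C_{ij}$. By the cut-set bound [7], for every achievable $R$ there are $\lambda_1,\lambda_2$ and, for each state, an input law with powers at most one, such that for all $S$
$$R\le c(S)+\sum_{s}\lambda_s\Big[\mathcal C\big(\gamma(G_s\setminus S)\big)+I_s(t_S;z\mid t_{S^c})\Big].\tag{1}$$
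Here $I_s$ is evaluated in state $s$. The Cauchy–Schwarz inequality then gives
$$C_{\rm two}\le\max_{\lambda}\min_S\Big\{c(S)+\sum_s\lambda_s\Big[\mathcal C\big(\gamma(G_s\setminus S)\big)+\mathcal C\big(N_{3-s}\,\tilde\gamma(G_{3-s}\cap S)\big)\Big]\Big\}.\tag{2}$$

### B. DF Achievable Rate

We use two known facts.

*Broadcast duality* [8]. Consider a unit-power Gaussian broadcast channel with SNRs $\Gamma_i$, and weights $\alpha_i\ge0$ with $\sum\alpha_i\le1$. Gaussian superposition coding achieves all rates satisfying
$$\sum_{i\in T}R_i\le\mathcal C\Big(\sum_{i\in T}\alpha_i\Gamma_i\Big)\quad\text{for all }T.\tag{3}$$

*Polymatroidal flows* [9]. Let $p,q$ be nondecreasing submodular functions that vanish on the empty set. Consider flows on the conferencing links in which each set $T$ of relays takes in at most $p(T)$ from the source and passes at most $q(T)$ to the destination. The largest flow value is $\min_S\{p(S^c)+q(S)+c(S)\}$.

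**Theorem 3.1.** *For all SNRs and link rates,*
$$C_{\rm one}\ge C_{\rm two}-\log(N_1N_2),\qquad C_{\rm one}\ge \frac{C_{\rm two}}{\max\{N_1,N_2\}}.$$
*Both rates are achieved by DF over an acyclic orientation.*

*Proof.* Take the maximizing $\lambda$ in (2), and let
$$p(T)=\sum_s\lambda_s\,\mathcal C\big(\gamma(G_s\cap T)/N_s\big),\qquad q(T)=\sum_s\lambda_s\,\mathcal C\big(\tilde\gamma(G_{3-s}\cap T)\big).$$
Every feasible flow is achieved by routing independent messages. The first hop uses (3) with $\alpha_i=1/N_s$, and the second hop uses a Gaussian multiple access code. Cancelling directed cycles in a maximum flow keeps its value and makes its support acyclic.

Now compare $p(S^c)+q(S)+c(S)$ with (2) term by term. The inequality $\mathcal C(mx)\le\mathcal C(x)+\log m$, valid for $m\ge1$, bounds the difference by $\sum_s\lambda_s\log(N_sN_{3-s})=\log(N_1N_2)$. The inequality $\mathcal C(mx)\le m\,\mathcal C(x)$ gives the ratio. ∎

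*Remark 3.1.* For $N_1=N_2=1$ the loss is zero, in agreement with the DF result of [1].

## IV. A Matching Lower Bound

**Theorem 4.1.** *For all $N_1,N_2\ge1$,*
$$\log(N_1N_2)-23\le\Delta(N_1,N_2)\le\log(N_1N_2).$$
*The lower bound holds even when the link rates are finite and $C_{ij}=C_{ji}$ for all $i,j$.*

The construction lets heavy traffic dictate the orientation. Once it is dictated, the relays can cooperate only with their immediate neighbours, and almost all of the combining and beamforming gains are lost.

### A. Channel Construction

Let $K_s=\lfloor\log(N_s+3)\rfloor-2$, so that $K_s\ge0$ and $K_s>\log N_s-3$. Let $L$ be sufficiently large in terms of $K_1,K_2$, and put
$$m_k=2^k,\qquad r_k=L/m_k,\qquad R_0=(K_1+K_2)L.$$

A *ring of order $k$* consists of $m_k$ *radios* $u_i$ and $m_k$ *routers* $v_i$, indexed modulo $m_k$. Router $v_i$ is linked to $u_i$ and to $u_{i+1}$ at rate $3r_k/4$. It is also linked to a hub by a *spoke* of rate $r_k$. Every link has the same rate in both directions.

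1. Group $G_1$ contains a hub $a$ with $\gamma_a=2^{R_0+K_1}$, and one *receive ring* of each order $k=1,\dots,K_1$. The radios of ring $k$ have first-hop SNR $\gamma^{(k)}=2^{kL+K_1+2-2k}$.
2. Group $G_2$ contains a hub $b$ with $\tilde\gamma_b=2^{R_0}$, and one *transmit ring* of each order $k=1,\dots,K_2$. The radios of ring $k$ have second-hop SNR $\tilde\gamma^{(k)}=2^{kL+1-2k}$.
3. The spokes of the receive rings are attached to $b$, and those of the transmit rings to $a$.

All other SNRs and link rates are zero. Group $G_s$ uses $2^{K_s+2}-3\le N_s$ relays, and the remaining relays are isolated.

### B. Two-Side Capacity

**Proposition 4.1.** *This channel has $C_{\rm two}=R_0$.*

*Proof.* The cut $S=G_1$ in (2) has value $R_0$. For achievability, see Appendix A. ∎

### C. One-Side Capacity Upper Bound

The *forward* links are radio → router → $b$ in the receive rings, and $a$ → router → radio in the transmit rings.

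**Lemma 4.1.** *An orientation that deletes a forward link or forward spoke of a ring of order $k$ has capacity at most $R_0-r_k/4$.*

*Proof.* If a spoke is deleted, the cut $S=G_1$ loses $r_k$. Otherwise, move the router of the deleted link to the other side of this cut. Its spoke is then replaced by at most one link of rate $3r_k/4$, and the wireless terms remain zero. ∎

It remains to treat the orientation consisting of exactly the forward links. Fix a code. Relays with $\gamma_i=0$ observe only independent noise, which we fix at values that do not increase the error probability. State 2 carries no wireless signal, so we discard it and pad the state-1 signals with zeros to length $n$.

Let $W$ be the message and $X$ the source codeword. Let $J$ be all messages entering $b$, and $M$ all messages leaving $a$. Let $Y$ be the destination's signal minus the contribution of $b$. That contribution is a function of $J$, and $(W,J)-M-Y$ is a Markov chain. Fano's inequality therefore gives
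$$nR\le I(W;J,Y)+o(n)\le I(X;J)+I(M;Y)+o(n).\tag{4}$$

**Proposition 4.2.** *In the forward orientation, $I(X;J)\le n(K_1L-K_1+11)$.*

*Proof.* See Appendix B. ∎

**Proposition 4.3.** *In the forward orientation, $I(M;Y)\le n(K_2L-K_2+6)$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 4.1.* The upper bound is Theorem 3.1. For large $L$, every ring has $r_k/4\ge K_1+K_2$. By Lemma 4.1, (4), and Propositions 4.2 and 4.3, every orientation then has capacity at most $R_0-K_1-K_2+17$. By Proposition 4.1, the loss is at least $K_1+K_2-17>\log(N_1N_2)-23$. ∎

*Remark 4.1.* Plain routing thus has the best worst-case guarantee among all one-side schemes, within 23 bits. Compression, lattice codes, and correlated codebooks cannot improve its leading term, which is $2\log N$ for equal groups.

## V. Unlimited Conferencing Links

Section IV relies on saturated links. We now fix a directed graph of links, give all of them the same rate, and let that rate tend to infinity. In this section, $C_{\rm two}$ and $C_{\rm one}$ denote the limits. By forwarding finely quantized observations, a relay that is reachable from a set $T\subseteq G_s$ can decode at SNR $\gamma(T)$.

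### A. Symmetric Links

**Theorem 5.1.** *If the graph of unlimited links is symmetric and connected, then $C_{\rm two}-C_{\rm one}\le28$ for all $N_1,N_2$ and all SNRs.*

*Proof.* See Appendix D. ∎

### B. Asymmetric Links

The next construction uses the fact that orienting a partly directed graph can disconnect many pairs of nodes, a problem studied algorithmically in [10]. The converse uses the prediction effect in the cut-set bound identified by Niesen and Diggavi [11], together with Maurey's sampling argument.

**Theorem 5.2.** *Let $d\ge2$, $P>0$, $\varphi=(1+\sqrt5)/2$, and $\theta=(\varphi/2)^{d/2}$. There is a channel with unlimited links and $N=d2^d$ relays for which*
$$C_{\rm two}=\mathcal C(P),\qquad C_{\rm one}\le\mathcal C(2\theta P)+\mathcal C(\theta P).$$

*Proof.* Let $m=2^d$. The relays are the pairs $(\ell,w)$ with $1\le\ell\le d$ and $w\in\{0,1\}^d$. Two relays of layer $\ell$ are linked in both directions if their labels differ exactly in bit $\ell$. For $\ell<d$ there are also one-way links $(\ell,w)\to(\ell+1,w)$. Layer 1 forms $G_1$ and has $\gamma_i=P/m$. Layer $d$ has $\tilde\gamma_i=P/m^2$, and all other SNRs are zero.

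Every relay of layer $d$ is reachable from all of layer 1. These relays can therefore decode at SNR $P$ and beamform at SNR $P$. The cut $S=\emptyset$ shows that $\mathcal C(P)$ is optimal.

Now take an orientation. We may assume that it keeps one link of every linked pair. The matrix counting paths from layer 1 to layer $d$ is a product $B_1\cdots B_d$. After a permutation of indices, each $B_\ell$ is block diagonal with blocks $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, so its spectral norm is $\varphi$. Hence there are at most $m\varphi^d$ paths. On average, a relay of layer $d$ is reachable from at most $\varphi^d=m\theta^2$ relays of layer 1.

Fix the input laws in (1). Draw $h=\lceil1/\theta\rceil\le2/\theta$ relays $i_1,\dots,i_h$ of layer $d$ independently and uniformly. Let $S^c$ consist of these relays and all relays that can reach one of them. Then $c(S)=0$, and
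$$\mathbb E\,\gamma(G_1\setminus S)\le Ph\theta^2\le2\theta P.$$
Given $t_{S^c}$, estimate the sum of the layer-$d$ inputs by $(m/h)\sum_jt_{i_j}$. Averaged over the draw, the mean square error is at most $m^2/h$. By the Gaussian entropy bound and concavity, $I_1(t_S;z\mid t_{S^c})$ has mean at most $\mathcal C(P/h)\le\mathcal C(\theta P)$. Averaging (1) over $S$ completes the proof. ∎

*Remark 5.1.* Since $\log(1/\theta)>0.152\,d$, the choice $P=1$ gives $C_{\rm two}=1$ and $C_{\rm one}\le N^{-0.15}$ for large $d$. The choice $P=1/\theta$ gives $C_{\rm one}\le\log6$ and $C_{\rm two}>0.152\,d$. Symmetry therefore cannot be dropped from Theorem 5.1.

## VI. A Numerical Example

The lower bound of Theorem 4.1 says nothing for small groups, so we evaluate a three-relay channel directly. Let $G_1=\{1\}$ and $G_2=\{2,3\}$, with $\gamma_1=8$, $\tilde\gamma_2=\tilde\gamma_3=2$, and the other SNRs zero. All six links have rate $\log3$.

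With two-side conferencing, relay 1 decodes at rate $\log9$ and sends half of the message to each other relay. These two exchange their halves and beamform at SNR 8. This meets the cut $S=\emptyset$, so $C_{\rm two}=\log9\approx3.17$.

An orientation lacking $1\to2$ or $1\to3$ has capacity at most $\log3$, by the cut $\{1\}$. Otherwise, assume by symmetry that $3\to2$ is deleted, and let $\kappa=|\mathbb E\,t_2^*t_3|$. The cuts $\{1,3\}$ and $\{1,2,3\}$ in (1) give
$$2^R\le\min\{9-6\kappa^2,\ 5+4\kappa\}\le7.2,$$
where the last step treats $\kappa\ge0.55$ and $\kappa\le0.55$ separately. The loss is at least $\log(5/4)\approx0.32$ bits. Adding isolated relays, and exchanging the groups if needed, yields the following.

**Proposition 6.1.** *If $N_1N_2>1$, then $\Delta(N_1,N_2)\ge\log(5/4)$. Hence $\Delta(N_1,N_2)=0$ only for $N_1=N_2=1$.*

## VII. Conclusion

For alternative relaying with fixed schedules, the worst-case loss of one-side conferencing is $\log(N_1N_2)$ within 23 bits. An unbounded loss can be caused either by saturated links or by an asymmetric graph, whereas a connected graph of unlimited symmetric links loses only a constant. We have not optimized the constants. We have also not determined the worst-case ratio $C_{\rm two}/C_{\rm one}$, which for large $N$ lies between $N^{0.15}$ and $N$.

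## Appendix A: Achievability Proof of Proposition 4.1

Only state 1 is used. The message is split into a part of rate $L$ for each receive ring and a part of rate $K_2L$ for hub $a$.

**Receive rings.** The source uses a random Gaussian superposition code. Each radio rounds $y_i+d_i$ to the nearest Gaussian integer $q_i$. The dithers $d_i$ are independent, uniform on the centred unit square, and known to all nodes. Then $q_i-d_i$ equals $y_i$ plus independent noise of variance $1/6$.

The radios of a ring have equal SNRs, so $|q_i-q_j|\le|n_i-n_j|+3$. Hence $H(q_i\mid q_j)\le H(q_i-q_j)\le H_0$ for an absolute constant $H_0$. Averaged over the codebook, the quantized sequences are i.i.d. in time. By the Slepian–Wolf theorem [7], a random bin index of rate $H_0+1$ lets every other radio of the ring recover the sequence $q_i$. These indices are passed around the ring, at a cost of at most $m_k(H_0+1)$ per link.

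Each radio now averages the $m_k$ values $q_i-d_i$. This gives an additive-noise channel with SNR at least $\Gamma_k=m_k\gamma^{(k)}/2$. Gaussian noise is the worst additive noise of a given variance for Gaussian inputs, so (3) applies.

Choose $\alpha_k=2^{k-K_1-1}$ and $\alpha_a=2^{-K_1}$, which sum to one. Then $\alpha_k\Gamma_k=2^{kL}$ and $\alpha_a\gamma_a=2^{R_0}$. A set of receivers containing $a$ has total rate at most $R_0$. A set of rings with largest order $k$ has total rate at most $kL$. Thus (3) holds.

Every radio of ring $k$ decodes that ring's message. The message is cut into $2m_k$ shares of rate $r_k/2$, one for each radio-to-router link, and the routers forward the shares to $b$. For large $L$, the load on a ring link is at most $r_k/2+m_k(H_0+1)\le3r_k/4$.

**Transmit rings.** Hub $a$ assigns rate $L$ to ring $k$. It splits this into a common message of rate $k$ and $m_k$ private messages of rate $(L-k)/m_k$, one per radio. Each router receives a $1/m_k$ share of the common message and half of each neighbouring radio's private message, for a total of $r_k$. The private halves go to their radios, and the common shares are passed around the ring. The load on a ring link is at most $r_k/2+k\le3r_k/4$.

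Each radio spends half of its power on the common codeword and half on its private codeword. The destination sees a Gaussian multiple access channel with these users:

- hub $b$, with rate $K_1L$ and received power $2^{R_0}$;
- the common message of ring $k$, with received power $2^{kL}$;
- the private messages of ring $k$, each with received power $2^{kL-2k}$.

Every sum-rate constraint involving $b$ holds. For any other set of users, let $k$ be the largest order involved. If the set contains the common message of ring $k$, its rate is at most $kL\le\mathcal C(2^{kL})$. Otherwise it contains $j\ge1$ private messages of ring $k$, and its rate is at most
$$kL-k-(1-j/m_k)(L-k)\le kL-k-\log(m_k/j)=\log\big(j\,2^{kL-2k}\big).$$
The inequality is an equality for $j=m_k$, and it holds for $j<m_k$ once $L-k\ge km_k$. All messages are therefore decodable. Fixing good codebooks, bins, and dithers completes the proof. ∎

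## Appendix B: Proof of Proposition 4.2

Let $J_{k,i}$ be the message sent by router $i$ of ring $k$, and let $J_k=(J_{k,i})_i$. The message $J_{k,i}$ is a function of the observations of radios $i$ and $i+1$. Define
$$\rho_k=\tfrac1nI(X;J_1,\dots,J_k),\qquad D_k=\tfrac1nH(J_k\mid X).$$
Different rings are independent given $X$, and $H(J_k)\le nL$. Hence
$$\rho_k\le\rho_{k-1}+L-D_k.\tag{5}$$

Let $Y_0=\sqrt{\gamma^{(k)}}X+Z$, where $Z\sim\mathcal{CN}(0,I/4)$ is independent of everything else. We first show that
$$H(J_{k,i}\mid Y_0)\le2H(J_{k,i}\mid X).\tag{6}$$
This step is due to Liu and Özgür [12, (54)–(59)], and we repeat its proof.

Let $Z'$ be an independent copy of $Z$. The average $V$ of the router's two observations is distributed as $\sqrt{\gamma^{(k)}}X+Z+Z'$. Their difference is independent of $(X,V)$, so $X-V-J_{k,i}$ is a Markov chain. Put
$$f_j(v)=\Pr(J_{k,i}=j\mid V=v),\qquad Q(j\mid y)=\mathbb E f_j(y+Z').$$
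Borell's reverse hypercontractive inequality [13], with exponents $0$ and $1/2$, states that for $f\ge0$,
$$\mathbb E_Z\log\mathbb E_{Z'}f(Z+Z')\ge2\log\mathbb E\sqrt{f(Z+Z')}.$$
Since $\sqrt{f_j}\ge f_j$, it gives $\mathbb E[\log Q(j\mid Y_0)\mid X]\ge2\log\Pr(J_{k,i}=j\mid X)$. Moreover, $J_{k,i}$ and $Y_0$ are independent given $X$, and $H(J_{k,i}\mid Y_0)\le-\mathbb E\log Q(J_{k,i}\mid Y_0)$. This proves (6).

The even-indexed messages of a ring are independent given $X$, and so are the odd-indexed ones. Therefore $\sum_iH(J_{k,i}\mid X)\le2nD_k$, and (6) gives $H(J_k\mid Y_0)\le4nD_k$. Let $Y_{<k}$ be all observations in the rings of lower order. For large $L$,
$$\begin{aligned}\rho_k&\le\tfrac1n\big[I(X;Y_0,Y_{<k})+H(J_k\mid Y_0)-H(J_k\mid X)\big]\\&\le\mathcal C\Big(4\gamma^{(k)}+\sum_{j<k}m_j\gamma^{(j)}\Big)+3D_k\le\log\big(5\gamma^{(k)}\big)+3D_k.\end{aligned}\tag{7}$$

Add three times (5) to (7). With $\delta_k=kL-\rho_k$ and $\log5<3$, we obtain
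$$4\delta_k\ge3\delta_{k-1}+2k-K_1-5.$$
Since $\delta_0=0$, induction gives $\delta_k\ge2k-K_1-11$. Taking $k=K_1$ proves the proposition. ∎

## Appendix C: Proof of Proposition 4.3

We first bound the beamforming gain of a ring by the redundancy of its messages.

**Lemma C.1.** *Let $m$ be even. Let $M_1,\dots,M_m$, indexed cyclically, take values in finite sets whose sizes have product at most $2^B$. Let $t_i\in\mathbb C^n$ be a function of $(M_{i-1},M_i)$ with $\|t_i\|^2\le n$, and put $F=\sum_it_i$. If $Z\sim\mathcal{CN}(0,I)$ is independent of the messages, then*
$$I(F;F+\sqrt{6m}\,Z)\le n+B-H(M_1,\dots,M_m).$$

*Proof.* Measure information in nats within this proof. Let $D=B\ln2-H(M_1,\dots,M_m)$, $U=\sqrt\tau F+Z$, and $I(\tau)=I(F;U)$.

The pairs $(M_{i-1},M_i)$ with $i$ even partition the messages. Thus
$$\sum_{i\text{ even}}I(t_i;U)\le B\ln2-H(M_1,\dots,M_m\mid U)=D+I(\tau).$$
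The same bound holds for odd $i$.

Let $\hat Z=\mathbb E[Z\mid U]$. By Jensen's inequality, $\mathbb E\,e^{\beta\operatorname{Re}\langle t,\hat Z\rangle}\le e^{\beta^2n/4}$ for every fixed $t$ with $\|t\|^2\le n$. The Donsker–Varadhan inequality then gives, for $\beta>0$,
$$\beta\,\mathbb E\operatorname{Re}\langle t_i,\hat Z\rangle\le I(t_i;U)+\beta^2n/4.$$
Summing over $i$ and optimizing $\beta$ yields
$$\mathbb E\operatorname{Re}\langle F,\hat Z\rangle\le\sqrt{2mn\,(D+I(\tau))}.$$

Let $\hat F=\mathbb E[F\mid U]$, so that $\sqrt\tau(F-\hat F)=\hat Z-Z$. By the I-MMSE identity [14],
$$I'(\tau)=\mathbb E\|F-\hat F\|^2=\mathbb E\operatorname{Re}\langle F,F-\hat F\rangle=\tau^{-1/2}\,\mathbb E\operatorname{Re}\langle F,\hat Z\rangle.$$
Combine the last two displays and integrate from $I(0)=0$, replacing $D$ by $D+\epsilon$ and letting $\epsilon\to0$ if $D=0$. This gives
$$\sqrt{D+I(\tau)}\le\sqrt D+\sqrt{2mn\tau},$$
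and hence $I(\tau)\le D+4mn\tau$. At $\tau=1/(6m)$, the last term is $2n/3$ nats, which is less than $n$ bits. ∎

Now let $\mathbf M_k$ be the spoke messages of transmit ring $k$, and let $F_k$ be that ring's contribution to $Y$. Each radio's signal is a function of the spoke messages of its two routers. Define
$$\rho_k=\tfrac1nI(\mathbf M_{\le k};Y\mid\mathbf M_{>k}),\qquad D_k=L-\tfrac1nH(\mathbf M_k\mid\mathbf M_{>k}).$$
The chain rule gives
$$\rho_k\le\rho_{k-1}+L-D_k.\tag{8}$$

For a second bound we introduce a noisy auxiliary output. This is Ozarow's device, applied to diamond channels in [15], [16]. Let $U=F_k+\sqrt{6m_k\tilde\gamma^{(k)}}\,Z$ with $Z\sim\mathcal{CN}(0,I)$ independent. Apply Lemma C.1 with $B=nL$, conditionally on each value of $\mathbf M_{>k}$, and average:
$$I(F_k;U\mid\mathbf M_{>k})\le n(1+D_k).$$

Let $Y_k=Y-\sum_{j>k}F_j$. For large $L$, the power per symbol of $Y_k-U$ is at most
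$$1+6m_k\tilde\gamma^{(k)}+\Big(\sum_{j<k}m_j\sqrt{\tilde\gamma^{(j)}}\Big)^2\le8m_k\tilde\gamma^{(k)}=2^{kL-k+4}.$$
Given $\mathbf M_{>k}$, the chain $Y_k-F_k-U$ is Markov. Therefore
$$\begin{aligned}n\rho_k&=h(Y_k\mid\mathbf M_{>k})-n\log\pi e\\&\le I(F_k;U\mid\mathbf M_{>k})+h(Y_k-U)-n\log\pi e\\&\le n(D_k+kL-k+5).\end{aligned}\tag{9}$$

Divide (9) by $n$ and add (8). With $\delta_k=kL-\rho_k$, this gives $2\delta_k\ge\delta_{k-1}+k-5$. Since $\delta_0=0$, induction gives $\delta_k\ge k-6$. Finally, $n\rho_{K_2}=I(M;Y)$. ∎

## Appendix D: Proof of Theorem 5.1

Let $\Gamma_s=\gamma(G_s)$ and $A_s=\sum_{i\in G_s}\sqrt{\tilde\gamma_i}$. The two extreme cuts in (1) give, for some $\lambda$,
$$C_{\rm two}\le\min\Big\{\sum_s\lambda_s\,\mathcal C(\Gamma_s),\ \sum_s\lambda_{3-s}\,\mathcal C(A_s^2)\Big\}.\tag{10}$$
There are four *tasks*. Collecting from $G_s$ gives weight $\gamma_i/\Gamma_s$ to each $i\in G_s$. Distributing to $G_s$ gives it weight $\sqrt{\tilde\gamma_i}/A_s$. A task with zero denominator is omitted, and we may assume that some task remains.

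We reserve for each task a piece of a spanning tree that holds a constant share of its weight. A related unweighted problem, with one in-tree and one out-tree in a strongly connected digraph, was solved in [17].

**Cutting the tree.** Root a spanning tree and let $\epsilon=1/50$. Repeatedly mark a lowest vertex whose remaining subtree has weight above $\epsilon$, summed over the tasks, and remove that subtree. This marks at most 200 vertices. Marking their lowest common ancestors as well gives at most 400. Each connected component of unmarked vertices now has weight at most $\epsilon$ and has one or two marked neighbours. Fewer than 400 components have two.

**Choosing the pieces.** Assign each component independently and uniformly to one of the four tasks. For a given task, consider its weight on the marked vertices together with its own components. This has mean at least $1/4$ and variance at most $3\epsilon/16$. By Chebyshev's inequality, it is below $1/8$ with probability at most $12\epsilon<1/4$. Some assignment therefore gives every task weight at least $1/8$.

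That weight is divided among at most 800 pieces of two types:

1. a marked vertex, together with the task's components that have no other marked neighbour;
2. one of the task's components that has two marked neighbours.

Choose for each task a piece of weight at least $2\eta$, where $\eta=1/12800$.

The *port* of a type-1 piece is its marked vertex. For a type-2 piece, call the path between its marked neighbours the *spine*, and move each weight in the component to the nearest spine vertex. Its port is an interior spine vertex that is a weighted median. Each half of the spine, including the port, then holds weight at least $\eta$.

**Orienting the tree.** Let $R$ be the right side of (10) with $\Gamma_s,A_s$ replaced by $\eta\Gamma_s,\eta A_s$. Then $R\ge C_{\rm two}-2\log(1/\eta)\ge C_{\rm two}-28$.

Place supplies of at most $\lambda_s\mathcal C(\eta\Gamma_s)$ at the collecting ports and demands of at most $\lambda_{3-s}\mathcal C(\eta^2A_s^2)$ at the distributing ports, each totalling $R$. These determine a unique net flow on the tree, and we orient the edges along it. No port lies in another task's component. Hence the flow is constant on each half-spine and zero on the other edges of the pieces.

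Orient the zero-flow edges of a piece, including any zero-flow half-spine, toward its port if it collects and away from its port if it distributes. Different pieces share no edges, so these choices do not conflict.

**Coding.** Consider a collecting piece. If it has type 1, or if one half-spine points toward its port, the port is reachable from weight at least $\eta$ and can decode its supply. Otherwise, the two halves carry flows $f',f''$ away from the port, and $f'+f''$ is the supply. Each marked end is then reachable from weight at least $\eta$. The source divides the state in the ratio $f':f''$, and each end decodes the part that the flow would have brought to it.

The messages are then routed along the flow. If a distributing piece has type 1, or if one half-spine points away from its port, the port reaches weight at least $\eta$. Those relays beamform its demand at SNR at least $\eta^2A_s^2$. Otherwise, each marked end passes its incoming part to its own half of the piece, and the two halves beamform in turn, sharing the state in proportion to their parts. In all cases rate $R$ is achieved. ∎
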